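\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Rsame}{R^{\mathrm{same}}_{n,N}}
\newcommand{\Rsplit}{R^{\mathrm{split}}_{n,N}}

\title{On the number of candidate tuning parameters needed for kernel estimation of an elliptical generator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
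\maketitle

\begin{abstract}
Liebscher's estimator of the generator of an elliptical density has two tuning parameters, $h$ and $a$. We study how far its pointwise rate $n^{-4/5}$ can be improved by selecting one of $N$ candidates. Location and scatter are known, the point is away from the center, and the risk is the worst MSE over a small H\"older neighborhood, of order $\beta>2$, of a generator that is smooth and positive near that point.

For any $N$ linear estimators with nonnegative weights and any selection rule, the risk is at least of order $n^{-4/5}N^{-2}+n^{-2\beta/(2\beta+1)}$. If the selection uses a separate sample, $N^{-2}$ becomes $N^{-2/5}$. With a symmetric, unimodal, compactly supported Lipschitz kernel, Liebscher's estimator attains both bounds when its leading bias coefficient changes sign as $a$ varies. Sample splitting then raises the number of candidates needed for the minimax rate to the fifth power. When the coefficient stays away from zero, the risk is at least of order $n^{-4/5}N^{-1}$.

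We also examine the plug-in algorithm of Ryan and Derumigny, for Gaussian data, a smooth pilot kernel and pilot bandwidths of the usual orders. With $N$ equally spaced values of $a$, $N$ above a fixed constant, its integrated squared error is at least of order $\min(1,N/\sqrt n)$.
\end{abstract}

\section{Introduction}

A density on $\R^d$ is elliptical if it has the form
\[
f(\mathbf x)=|\bm\Sigma|^{-1/2}\,g\big((\mathbf x-\bm\mu)^\top\bm\Sigma^{-1}(\mathbf x-\bm\mu)\big)
\]
for a vector $\bm\mu$, a positive definite matrix $\bm\Sigma$ and a function $g\ge0$, the generator. Throughout, $d\ge3$ is fixed, $\bm\mu$ and $\bm\Sigma$ are known, and $\X_1,\dots,\X_n$ are i.i.d.\ with density $f$. The variables $\xi_i:=(\X_i-\bm\mu)^\top\bm\Sigma^{-1}(\X_i-\bm\mu)$ have density $s_dx^mg(x)$, where $m:=(d-2)/2$ and $s_d:=\pi^{d/2}/\Gamma(d/2)$. Estimating $g$ is therefore a univariate problem.

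\medskip

Kernel methods for this problem go back to Stute and Werner~\cite{SW}. Sieve and shape-constrained methods are developed in \cite{BL} and \cite{XS}. Our subject is the estimator of Liebscher~\cite{Lie},
\begin{equation}\label{eq:lie}
\widehat g_{n,h,a}(\xi):=\frac{\psi_a'(\xi)}{nhs_d\,\xi^{m}}\sum_{i=1}^n
\left[K\Big(\frac{\psi_a(\xi)-\psi_a(\xi_i)}h\Big)+K\Big(\frac{\psi_a(\xi)+\psi_a(\xi_i)}h\Big)\right],
\end{equation}
in which
\begin{itemize}
\item $h>0$ is a bandwidth;
\item $a>0$ indexes the transformation $\psi_a(x):=(a^{d/2}+x^{d/2})^{2/d}-a$;
\item $K$ is assumed here to be a symmetric Lipschitz probability density, supported in $[-1,1]$ and nonincreasing on $[0,1]$, such as the triangular or the Epanechnikov kernel.
\end{itemize}

Ryan and Derumigny~\cite{RD} computed the asymptotic mean squared error (MSE) of \eqref{eq:lie} at a point $\xi>0$. After optimization in $h$, it equals $n^{-4/5}$ times a factor that depends on $a$. They proposed to minimize an estimate of this factor over a grid $a_1,\dots,a_N$, and noted that the factor may vanish. This leaves open whether tuning can improve the rate itself, and how the answer depends on the size of the grid.

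\medskip

We answer these questions for rules that select among $N$ candidates fixed in advance. The table gives our bounds for the worst MSE over a small H\"older neighborhood of order $\beta>2$, defined in Section~\ref{sec:lower}. Here $r_n:=n^{-2\beta/(2\beta+1)}$ is the minimax rate, and $Q$ is the leading bias coefficient at the center of the neighborhood, seen as a function of $a$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Candidates & Selection on the same sample & On a separate sample\\
\hline
Any nonnegative weights & $\gtrsim n^{-4/5}N^{-2}+r_n$ & $\gtrsim n^{-4/5}N^{-2/5}+r_n$\\
\eqref{eq:lie}, $Q$ changes sign & $\asymp n^{-4/5}N^{-2}+r_n$ & $\asymp n^{-4/5}N^{-2/5}+r_n$\\
\eqref{eq:lie}, $Q$ stays away from $0$ & $\gtrsim n^{-4/5}N^{-1}$ & $\gtrsim\min(n^{-4/5},N^{-2})$\\
\hline
\end{tabular}
\end{center}

Thus, when $Q$ changes sign, no family with nonnegative weights improves on the order reached with $h$ and $a$, however many tuning parameters it has. The last line shows that $h$ alone is in general not enough.

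\medskip

The case $N=1$ is the classical barrier for nonnegative kernels \cite{Ros}, a statistical form of Korovkin's saturation of positive operators \cite{Kor}. The barrier can be crossed with a continuum of choices: variable bandwidths \cite{Abr}, estimated transformations \cite{RC}, or bandwidths that cancel the bias at a point \cite{Haz,SS}. Devroye and Lugosi~\cite{DL} proved that no data-based local bandwidth matches the best deterministic one within a constant factor for all densities. These are the closest results we know, and they do not quantify the effect of the number of candidates. In approximation theory, choosing among $N$ linear spaces leads to the nonlinear widths of Temlyakov~\cite{Tem}.

\medskip

Section~\ref{sec:lower} contains the general lower bounds, and Section~\ref{sec:grid} studies when Liebscher's estimator attains them. The algorithm of \cite{RD} takes its bandwidth from a continuum, so these bounds do not cover it. It is treated directly in Section~\ref{sec:plugin}, where a fine grid is shown to make it inconsistent. Proofs are in the Appendix.

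\bigskip

\noindent\textbf{Notations.}
We write $D:=d/2$ and $\eps_n:=n^{-2/5}$. For a fixed $\xi>0$, we reparametrize $(h,a)$ by
\[
b:=\frac{h}{\xi\psi_a'(\xi)},\qquad v=v(a):=\frac{\xi^D}{a^D+\xi^D},
\]
and set $T_{b,v}:=\widehat g_{n,h,a}(\xi)$. The positive constants $c,C$ may change from line to line. They never depend on $n$, on $N$ or on the candidates, and neither does the meaning of ``$n$ large enough''.

\section{Lower bounds for the MSE after selection}\label{sec:lower}

Fix $\xi>0$ and a generator $g_0$ that is positive and infinitely differentiable near $\xi$. For $\beta>2$ and $0<\delta\le1/2$, let
\[
\Gc:=\big\{g=g_0(1+u)\ :\ g\text{ is a generator},\ \|u\|_\beta\le\delta\big\},
\]
where $\|\cdot\|_\beta$ is the H\"older norm of order $\beta$ on $[0,\infty)$. It includes the sup norms of $u$ and of its derivatives of order less than $\beta$.

Let $\Pc$ be the family of all estimators
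\[
T=\frac1n\sum_{i=1}^nk(\X_i),\qquad k:\R^d\to[0,\infty)\text{ measurable}.
\]
The weight $k$ may depend on $n$, $N$, $\xi$ and $\Gc$, and no moment condition is imposed on it. This family contains \eqref{eq:lie}, as well as its versions with any other fixed transformation or nonnegative kernel.

For $\mathcal T\subset\Pc$, define
\[
\Rsame(\mathcal T):=\inf_{T_1,\dots,T_N\in\mathcal T}\ \inf_{\hat\jmath}\ \sup_{g\in\Gc}\ \E_g\big[(T_{\hat\jmath}-g(\xi))^2\big],
\]
where $\hat\jmath\in\{1,\dots,N\}$ is any function of $\X_1,\dots,\X_n$. Define $\Rsplit(\mathcal T)$ in the same way, with $\hat\jmath$ a function of a second, independent sample of size $n$ only. The following theorem is proved in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:lower}
For $n$ large enough and every $N\ge1$,
\[
\Rsame(\Pc)\ge c\,\big(n^{-4/5}N^{-2}+r_n\big),\qquad
\Rsplit(\Pc)\ge c\,\big(n^{-4/5}N^{-2/5}+r_n\big).
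\]
\end{thm}

The terms involving $N$ come from a single segment of generators, which does not depend on $n$. Put
\begin{equation}\label{eq:segment}
w(x):=\frac{(x-\xi)^2}{1+(x-\xi)^2},\qquad
\varphi:=1-\frac{w}{\E_{g_0}[w(\xi_1)]},\qquad g_t:=g_0\,(1+t\varphi).
\end{equation}
Fix $t_0\in(0,1/2]$ with $t_0\|\varphi\|_\beta\le\delta$, so that $g_t\in\Gc$ for $0\le t\le t_0$.

A bias--variance computation cannot give the first bound of Theorem~\ref{thm:lower}, because a rule that sees the sample can pick a very noisy candidate when it happens to be accurate. The main step is to bound the probability of this event.

\begin{prop}\label{prop:ball}
Draw $t$ uniformly in $[0,t_0]$, and then draw the sample with generator $g_t$. For $n$ large enough, every $T\in\Pc$ and every $\eps\ge n^{-1/2}$,
\[
\Prob\big(|T-g_t(\xi)|\le\eps\,g_0(\xi)\big)\le C\,\eps\,n^{2/5}.
\]
\end{prop}

This is proved in Appendix~\ref{app:ball}. By a union bound, as long as $N\le cn^{1/10}$, the barrier $n^{-4/5}N^{-2}$ holds even for a rule that knows both the sample and the true generator.

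\section{Optimal choice of the grid for $h$ and $a$}\label{sec:grid}

\subsection{The leading bias coefficient}

In the coordinates $(b,v)$, the bias depends on $a$ through a polynomial of degree at most two. By Lemma~\ref{lem:exp},
\[
\E_g[T_{b,v}]-g(\xi)=\frac{b^2}2\Big(\int u^2K(u)\,du\Big)\big(Q_g(v)+o(1)\big)\qquad(b\to0),
\]
where
\begin{equation}\label{eq:Q}
Q_g(v):=\xi^2g''(\xi)+m(3v-1)\,\xi g'(\xi)+m(m-1)v^2g(\xi).
\end{equation}
We derive \eqref{eq:Q} directly. It differs from the explicit rational expression printed in \cite[Section~2]{RD}, which does not reduce to $(x^mg)''(\xi)$ at $a=0$.

Let $\Ac\subset(0,\infty)$ be the interval of allowed values of $a$. It may be a single point, in which case only $h$ is tuned. Let $\Vc\subset[0,1]$ be the closure of $v(\Ac)$, and let $\Lc:=\{\widehat g_{n,h,a}(\xi):h>0,\ a\in\Ac\}$.

\subsection{When the coefficient changes sign}

\begin{thm}\label{thm:upper}
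Assume that $Q_{g_0}$ takes both positive and negative values on $\Vc$, and that $\delta$ is small enough. For $n$ large enough, uniformly in $N\ge1$,
\[
\Rsame(\Lc)\asymp n^{-4/5}N^{-2}+r_n,\qquad
\Rsplit(\Lc)\asymp n^{-4/5}N^{-2/5}+r_n.
\]
\end{thm}

The proof is in Appendix~\ref{app:upper}. In both cases we select the candidate closest to a pilot estimator with a higher-order kernel. This is a pointwise form of the double kernel method of Devroye~\cite{Dev}. Since the pilot is itself rate-optimal, the theorem measures what tuning can deliver within $\Lc$; it does not improve on the pilot.

The two exponents have different origins. Varying $a$ shifts the estimate by an almost deterministic amount of order $b^2$. On the same sample, the shift can cancel the realized error, noise included, and $N^{-2}$ is the usual distortion of a scalar quantizer \cite{Zad}. On a separate sample only the bias can be canceled, which leaves $b^4/N^2+1/(nb)$ to be minimized in $b$.

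\subsection{When the coefficient does not vanish}

\begin{thm}\label{thm:nozero}
Assume that $Q_{g_0}$ has no zero on $\Vc$, and that $\delta$ is small enough. For $n$ large enough and every $N\ge1$,
\[
\Rsame(\Lc)\ge c\,n^{-4/5}N^{-1},\qquad \Rsplit(\Lc)\ge c\min(n^{-4/5},N^{-2}).
\]
\end{thm}

This is proved in Appendix~\ref{app:nozero}. It allows all bandwidths, including the non-vanishing ones that can cancel the bias exactly \cite{Haz,SS}. Comparing the last two theorems with $r_n$ gives the number of candidates needed for the minimax rate.

\begin{cor}
Let $N_*:=n^{(\beta-2)/(10\beta+5)}$, and let $N$ depend on $n$. Under the assumptions of Theorem~\ref{thm:upper},
\[
\Rsame(\Lc)=O(r_n)\iff N\gtrsim N_*,\qquad
\Rsplit(\Lc)=O(r_n)\iff N\gtrsim N_*^5 .
\]
Under those of Theorem~\ref{thm:nozero}, $\Rsame(\Lc)=O(r_n)$ requires $N\gtrsim N_*^2$.
\end{cor}

Both situations occur for the Gaussian generator $g_0(x)\propto e^{-x/2}$ with $\Ac=(0,\infty)$. Indeed, $Q_{g_0}(v)=g_0(\xi)\,p(\xi,v)$ with
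\begin{equation}\label{eq:p}
p(\xi,v):=\frac{\xi^2}4-\frac{m(3v-1)\xi}2+m(m-1)v^2 .
\end{equation}
We have $p(\xi,0)>0$ and $p(\xi,1)=(\xi/2-m)^2-m$. Hence Theorem~\ref{thm:upper} applies whenever $|\xi-(d-2)|<\sqrt{2(d-2)}$, a range whose $\chi^2_d$ probability is about $0.68$ for large $d$. If
\[
\xi>\xi_+:=d-2+\sqrt{2(d-2)},
\]
then $p(\xi,\cdot)$ decreases on $[0,1]$ to a positive value, and Theorem~\ref{thm:nozero} applies.

\section{Plug-in choice of the tuning parameters}\label{sec:plugin}

At a point $x>0$, Algorithm~1 of \cite{RD} starts from the curvature estimator
\[
\widehat\eta(a,x):=\frac1{nh_1^3s_d}\sum_{i=1}^n
\left[K_2\Big(\frac{\psi_a(x)-\psi_a(\xi_i)}{h_1}\Big)+K_2\Big(\frac{\psi_a(x)+\psi_a(\xi_i)}{h_1}\Big)\right],
\]
where $\int K_2=\int uK_2=0$ and $\int u^2K_2=2$. It takes a minimizer $\widehat a$ of $H(a,x):=|\widehat\eta(a,x)|/\psi_a'(x)$ over the grid, and sets
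\begin{equation}\label{eq:hhat}
\widehat h:=c_K(x)\,n^{-1/5}\,\widehat g_{n,h_2,\widehat a}(x)^{1/5}\,\psi_{\widehat a}'(x)\,H(\widehat a,x)^{-2/5}.
\end{equation}
Here $h_1,h_2$ are pilot bandwidths and $c_K$ is a known positive continuous function. The output is $\widehat g^{\,\mathrm{PI}}(x):=\widehat g_{n,\widehat h,\widehat a}(x)$, read as $0$ when \eqref{eq:hhat} is not a positive finite number.

\begin{thm}\label{thm:plugin}
Let $g$ be the Gaussian generator, and let $I\subset(0,\infty)$ be a compact interval with $\xi_+$ in its interior. Fix $\bar a>0$ and use the grid $a_j=j\bar a/N$, $1\le j\le N$. Assume that $K_2$ is of class $C^2$ with compact support, and that $h_1\asymp n^{-\gamma_1}$ and $h_2\asymp n^{-\gamma_2}$, with $0<\gamma_1<1/7$ and $0<\gamma_2<1$. There are constants $c,N_0>0$ such that, for every sequence $N=N(n)\ge N_0$,
\[
\Prob\left(\int_I\big(\widehat g^{\,\mathrm{PI}}(x)-g(x)\big)^2dx\ge c\min\Big(1,\frac N{\sqrt n}\Big)\right)\longrightarrow1 .
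\]
\end{thm}

The proof is in Appendix~\ref{app:plugin}. It remains valid if the factor $1/\psi_a'(x)$ in $H$ is replaced by any bounded positive weight. The usual pilot orders $\gamma_1=1/9$ and $\gamma_2=1/5$ are covered.

For comparison, a fixed $a$ with $h\asymp n^{-1/5}$ has mean integrated squared error $O(n^{-4/5})$ on $I$. The plug-in rule is thus slower than this simple choice, and it is inconsistent once $N\gtrsim\sqrt n$. The breakdown of the asymptotic bandwidth formula at an inflection point is well known \cite{Sch}. The search over $a$ amplifies it: a fixed proportion of the grid values each contribute an inflection point, and the minimization seeks them out.

\section{Extensions and open problems}

\subsection{Other density estimators}

The proof of Theorem~\ref{thm:lower} uses ellipticity only to reduce the problem to a density that is smooth and positive near one point of the line. The same bounds therefore hold in ordinary univariate density estimation. They apply, for example, to cross-validation or Lepski's method over $N$ fixed nonnegative kernel estimators.

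\subsection{Remaining cases}

We do not claim that Theorem~\ref{thm:nozero} is sharp, and we have not treated the case where $Q_{g_0}$ vanishes on $\Vc$ without changing sign. The center $\xi=0$ and unknown $\bm\mu,\bm\Sigma$ are also outside our results. Finally, it would be interesting to find the analogue of Theorem~\ref{thm:lower} for the integrated risk, when one candidate must serve at all points.

\appendix
\bigskip
\noindent{\LARGE Appendix}

\bigskip

\noindent
We write $\Prob_t,\E_t$ for the model with generator $g_t$ from \eqref{eq:segment}, and $\E_tk$ for $\E_t[k(\X_1)]$. In Appendices~\ref{app:lower} and~\ref{app:nozero}, $\Prob$ is the joint law with $t$ uniform on $[0,t_0]$. For one observation, $1/2\le d\Prob_t/d\Prob_0\le3/2$. Note that $g_t(\xi)/g_0(\xi)=1+t$. For $k\ge0$ with $\E_0k<\infty$, set
\[
\alpha(k):=\E_0k,\qquad W(k):=\E_0\big[k(\X_1)(1-\varphi(\xi_1))\big]\ge0 .
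\]
Then
\begin{equation}\label{eq:affine}
B_k(t):=\E_tk-(1+t)=\big(\alpha(k)-1\big)+t\,\big(\alpha(k)-1-W(k)\big).
\end{equation}
The auxiliary results are collected in Appendix~\ref{app:tech}.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In this section all estimators are divided by $g_0(\xi)$, so that the target is $1+t$.

\subsection{Proof of Proposition~\ref{prop:ball}}\label{app:ball}

We must show that $\Prob(|T-1-t|\le\eps)\le C\eps/\eps_n$, and we may assume $\eps\le\eps_n$. Since $\eps/\eps_n\ge n^{-1/10}$, terms that decay faster than any power of $n$ can be ignored.

\medskip

\textbf{Step 1. Reduction to a bounded truncated mean.}
Suppose that $\E_0\min(k,\sqrt n)\ge8$. Then $\E_t\min(k,\sqrt n)\ge4$, and Chernoff's bound for the variables $\min(k(\X_i)/\sqrt n,1)$ gives $\Prob_t(T\le2)\le e^{-\sqrt n/2}$. As $1+t+\eps\le2$, the claim follows. We may therefore assume that, for all $t$,
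\begin{equation}\label{eq:trunc}
\E_t\min(k,\sqrt n)\le16,\qquad\text{hence}\qquad \Prob_t(k>\sqrt n)\le\frac{16}{\sqrt n},\quad \Prob_t(k\le32)\ge\frac12 .
\end{equation}

\textbf{Step 2. Smoothing by the small weights.}
Put
\[
k_1:=k\one_{\{k\le\sqrt n\}},\qquad \sigma:=\max\big(\eps,\sqrt{\E_0k_1^2/n}\big),\qquad q:=\eps_n/\sigma\le n^{1/10}.
\]
Let $\Fc$ be generated by $t$ and by the indices and values of the observations with $k>\sqrt n$. The number $n'$ of other observations is at least $n/2$, except with probability at most $e^{-cn}$. Given $\Fc$, their weights are i.i.d.\ in $[0,\sqrt n]$. By \eqref{eq:trunc}, their common variance lies between $\E_0k_1^2/2-C$ and $4\E_0k_1^2$.

Consequently, the conditional standard deviation $\sigma_\Fc$ of $T$ is at most $2\sigma$. Since $\eps^2\ge1/n$, we also have $\max(\sigma_\Fc,\eps)\ge c\sigma$ on $\{n'\ge n/2\}$. Let $M:=\E[T-1-t\mid\Fc]$. On $\{n'\ge n/2\}$,
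\begin{equation}\label{eq:local}
\Prob\big(|T-1-t|\le\eps\mid\Fc\big)\le C\,\frac\eps\sigma\Big(1+\frac{|M|}\sigma\Big)^{-2}.
\end{equation}
If $\sigma_\Fc\le\eps$, then $\sigma\asymp\eps$ and \eqref{eq:local} follows from Chebyshev's inequality. If $\sigma_\Fc>\eps$, it follows from \eqref{eq:BE}, applied at the two ends of the interval, because the Lyapunov ratio is at most $n^{-1/2}/\sigma_\Fc\le\eps/\sigma_\Fc$.

As $\eps/\sigma=q\eps/\eps_n$, this proves the proposition when $q$ is bounded. Assume from now on that $q$ exceeds a large constant. On $\{|M|\le\eps_n\}$, Chebyshev's inequality gives $\Prob(|T-1-t|\le4\eps_n\mid\Fc)\ge1/2$. Integrating \eqref{eq:local}, we obtain
\[
\Prob(|T-1-t|\le\eps)\le Cq\,\frac\eps{\eps_n}\Big(q^{-2}+\Prob\big(|T-1-t|\le4\eps_n\big)\Big)+e^{-cn}.
\]
It remains to prove that
\begin{equation}\label{eq:coarse}
\Prob\big(|T-1-t|\le4\eps_n\big)\le C/q .
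\end{equation}

\textbf{Step 3. A large truncated second moment.}
Let $L:=n\eps_n=n^{3/5}$ and $V:=\E_0[\min(k,L)^2]$. Suppose that $V\ge q^2n^{1/5}$. By the last bound in \eqref{eq:trunc},
\[
\E_t\min\big((k(\X_1)-k(\X_2))^2,L^2\big)\ge\tfrac18\,\E_t\big[\min(k,L)^2\one_{\{k\ge64\}}\big]\ge V/16-C\ge cV .
\]
Inequality \eqref{eq:esseen}, applied to $nT$, bounds the left side of \eqref{eq:coarse} by $CL/\sqrt{nV}\le C/q$.

\medskip

\textbf{Step 4. A small truncated second moment.}
Suppose that $V<q^2n^{1/5}$. Let $k_2:=k\one_{\{k\le L\}}$, and write $T=T'+T''$, where $T'$ has weight $k_2$. Then $T''\ge0$ depends only on the observations in $E:=\{k>L\}$, and
\[
n\Prob_0(E)\le nV/L^2\le q^2,\qquad \Var_tT'\le2V/n\le2q^2\eps_n^2 .
\]
In particular $|T'-\E_tT'|\le q^{3/2}\eps_n$ with probability at least $1-2/q$. It is therefore enough to bound the probability of the event
\begin{equation}\label{eq:event}
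|T''+B_{k_2}(t)|\le5q^{3/2}\eps_n .
\end{equation}

Write $\alpha=\alpha(k_2)$ and $W=W(k_2)$. We claim that
\[
\Delta:=|\alpha-1|+W\ge cq^4\eps_n .
\]
If $\alpha(k_1)\ge1/4$, Lemma~\ref{lem:spread} gives $W\ge W(k_1)\ge c(n\sigma^2)^{-2}=cq^4\eps_n$. Otherwise $\alpha\le1/4+V/\sqrt n\le1/4+n^{-1/10}\le1/2$, and the claim holds because $q^4\eps_n\le1$.

There are now two cases. If $\alpha-1\ge W/2$, then \eqref{eq:affine} gives $B_{k_2}(t)\ge(\alpha-1)(1-t)\ge\Delta/6$. Since $T''\ge0$ and $q$ is large, \eqref{eq:event} is impossible.

If $\alpha-1<W/2$, the slope of $B_{k_2}$ is at most $-\Delta/3$. Then \eqref{eq:event} says that a fixed affine function of $T''$ lies within $15q^{3/2}\eps_n/\Delta\le Cq^{-5/2}$ of $t$. By Lemma~\ref{lem:censor}, this has probability at most $Cq^{-5/2}\sqrt{1+q^2}\le C/q$. This proves \eqref{eq:coarse}. \qed

\subsection{The minimax term}

Let $\chi$ be smooth with compact support and $\chi(0)=1$, and let $y:=n^{-1/(2\beta+1)}$. Let $u$ be the function $cy^\beta\chi((\cdot-\xi)/y)$ minus its mean under $\Prob_0$. For small $c$, the generator $g_0(1+u)$ belongs to $\Gc$. Its $\chi^2$ divergence from $g_0$ is $O(y^{2\beta+1})=O(1/n)$, while $u(\xi)\asymp y^\beta$. By the two-point method \cite[Chapter~2]{Tsy}, every estimator based on $2n$ observations has worst MSE at least $cr_n$.

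\subsection{Selection on the same sample}

Let $C\ge1$ be the constant of Proposition~\ref{prop:ball}, and put $\eps:=\eps_n/(2CN)$. If $\eps\ge n^{-1/2}$, a union bound gives
\[
\Prob\big(\min_j|T_j-1-t|>\eps\big)\ge1/2,
\]
so every selection rule has worst MSE at least $\eps^2/2$. If $\eps<n^{-1/2}$, then $n^{-4/5}N^{-2}=O(1/n)$ and the minimax term suffices.

\subsection{Selection on a separate sample}

By independence, the worst MSE of any rule is at least
\[
R:=\sup_{0\le t\le t_0}\ \min_j\ \E_t[(T_j-1-t)^2].
\]
We may assume $R\le1/4$. Among the $N+1$ points $it_0/N$, $0\le i\le N$, two have the same minimizing index. Let $k$ be the weight of that candidate. The affine function $B_k$ is at most $\sqrt R$ in absolute value at both points. Its slope and intercept are thus $O(N\sqrt R)$, and \eqref{eq:affine} gives $W(k)\le CN\sqrt R$.

At either point, $1/2\le\E_tk\le2$ and $\Var_tk\le nR$. Hence $\alpha(k)\ge1/4$ and $\E_0k^2\le2(nR+4)$. Lemma~\ref{lem:spread} now yields $N\sqrt R\,(nR+4)^2\ge c$, so that
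\[
R\ge c\min\big(n^{-4/5}N^{-2/5},N^{-2}\big).
\]
For $N\le\sqrt n$, the minimum is its first term. For $N>\sqrt n$, that term is at most $1/n$ and the minimax term suffices. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

The lower bounds follow from Theorem~\ref{thm:lower}. All the estimates below are uniform in $g\in\Gc$.

Choose $v_-,v_+\in v(\Ac)$ with $Q_{g_0}(v_-)<0<Q_{g_0}(v_+)$. By Lemma~\ref{lem:exp}, if $\delta$ and $b_*$ are small enough,
\begin{equation}\label{eq:bracket}
\E_gT_{b,v_-}\le g(\xi)-cb^2,\qquad \E_gT_{b,v_+}\ge g(\xi)+cb^2\qquad(b\le b_*).
\end{equation}
Let $\widetilde T$ be a pilot with $\E_g[(\widetilde T-g(\xi))^2]\le Cr_n$. It is obtained by estimating the density of $\xi_1$ at $\xi$ with a compactly supported kernel of sufficiently high order and bandwidth $n^{-1/(2\beta+1)}$, and dividing by $s_d\xi^m$; see \cite[Section~1.2]{Tsy}. For $N<4$, the single candidate $T^0:=T_{n^{-1/5},v_-}$ gives both upper bounds, so let $N\ge4$.

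\subsection{Selection on the same sample}

\textbf{Step 1. The grid and the rule.}
Let $J\ge0$ be the largest integer with $2^{J+2}\le\min(N,n^{1/10})$. For $l=0,\dots,J$, level $l$ uses the bandwidth $b_l:=2^ln^{-1/5}$ and $2^{J+1-l}$ equally spaced values of $v$ from $v_-$ to $v_+$, endpoints included. There are fewer than $N$ candidates in total, and $b_l\le n^{-1/10}\le b_*$.

Let $\hat\jmath$ minimize $|T_j-\widetilde T|$. Then
\begin{equation}\label{eq:rule}
|T_{\hat\jmath}-g(\xi)|\le\min_j|T_j-g(\xi)|+2|\widetilde T-g(\xi)| .
\end{equation}

\textbf{Step 2. The best candidate.}
By Lemma~\ref{lem:exp}(ii)--(iii), the weight of $T_{b,v}-T_{b,v'}$ is $O(|v-v'|)$, with variance $O(b|v-v'|^2)$ and mean $O(b^2|v-v'|)$. Bernstein's inequality gives
\[
\Prob_g\big(|T_{b,v}-T_{b,v'}|>Cb^2|v-v'|\big)\le2e^{-cnb^3}.
\]
Thus, outside an event of probability $Ce^{-cn^{2/5}}$, adjacent candidates at each level $l$ differ by at most $Cb_l^22^{l-J}=C8^l2^{-J}\eps_n$.

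Call level $l$ successful if $T_{b_l,v_-}\le g(\xi)\le T_{b_l,v_+}$. By \eqref{eq:bracket} and Bernstein's inequality, it fails with probability at most $4e^{-cnb_l^5}=4e^{-c32^l}$. At a successful level, $g(\xi)$ lies between two adjacent candidates.

We use the first successful level. If there is none, or if the increment bound fails, we use $T^0$, the bound $\E_g[(T^0-g(\xi))^4]\le C\eps_n^4$ and the Cauchy--Schwarz inequality. This gives
\[
\E_g\min_j(T_j-g(\xi))^2\le C\eps_n^2\Big(4^{-J}\sum_{l\ge0}64^le^{-c32^{l-1}}+e^{-c32^J}+e^{-cn^{2/5}}\Big)\le C\eps_n^24^{-J}.
\]
The right side is at most $C(n^{-4/5}N^{-2}+1/n)$, and \eqref{eq:rule} concludes.

\subsection{Selection on a separate sample}

Using fewer candidates if necessary, we may assume $N\le n^{(\beta-2)/(2\beta+1)}$. Put $b:=(N^2/n)^{1/5}\le n^{-1/(2\beta+1)}$. Let $T_j:=T_{b,v_j}$, where $v_1,\dots,v_N$ are equally spaced from $v_-$ to $v_+$. By \eqref{eq:bracket} and Lemma~\ref{lem:exp}(iii), the biases $e_j:=\E_gT_j-g(\xi)$ satisfy $\min_j|e_j|\le Cb^2/N$.

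Let $T_j'$ and $\widetilde T'$ be computed on the second sample, and let $\hat\jmath$ minimize $|T_j'-\widetilde T'|$. With $U:=\max_j|T_j'-\E_gT_j'|$,
\[
|e_{\hat\jmath}|\le\min_j|e_j|+2U+2|\widetilde T'-g(\xi)| .
\]
Each increment $T'_{j+1}-T'_j$ has standard deviation at most $C\sqrt{b/n}/N$. Summing the increments gives $(\E_gU^2)^{1/2}\le C(nb)^{-1/2}+C\sqrt{b/n}$. By independence of the two samples,
\[
\E_g\big[(T_{\hat\jmath}-g(\xi))^2\big]\le\E_g[e_{\hat\jmath}^2]+\max_j\Var_gT_j\le C\Big(\frac{b^4}{N^2}+\frac1{nb}+r_n\Big).
\]
The first two terms both equal $n^{-4/5}N^{-2/5}$. \qed

\section{Proof of Theorem~\ref{thm:nozero}}\label{app:nozero}

Since $\Vc$ is a compact interval, $Q_{g_0}$ has a constant sign on it. We treat the positive case. For the negative case, change the signs of the errors and of the process $S$ below. By Lemma~\ref{lem:exp}, for $\delta$ and $b_*$ small enough there is $c_0>0$ such that
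\begin{equation}\label{eq:posbias}
\E_tT_{b,v}-g_t(\xi)\ge c_0b^2\qquad(b\le b_*,\ v\in\Vc,\ 0\le t\le t_0).
\end{equation}

A candidate $T$ with $b>b_*$ has a weight bounded by a constant. Let $k$ be this weight divided by $g_0(\xi)$. Lemma~\ref{lem:spread} gives $|\alpha(k)-1|+W(k)\ge c$, so the slope and the intercept of $B_k$ cannot both be small. Therefore
\begin{equation}\label{eq:wide}
\Prob\big(|\E_tT-g_t(\xi)|\le y\big)\le Cy\qquad(y>0).
\end{equation}

\subsection{Selection on a separate sample}

By \eqref{eq:posbias} and Lemma~\ref{lem:exp}(ii), a candidate with $b\le b_*$ has MSE at least $c(b^4+1/(nb))\ge cn^{-4/5}$ for every $t$. By \eqref{eq:wide} and a union bound, there is a value of $t$ at which all the other candidates have absolute bias at least $c/N$. Independence of the selection gives the claim.

\subsection{Selection on the same sample}

We may assume $N\le n^{1/5-1/(2\beta+1)}$, since otherwise $n^{-4/5}/N\le r_n$. Set
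\[
c_\xi:=\frac1{s_d\xi^D},\quad \lambda:=\min\Big(1,\frac{c_0}{c_\xi}\Big),\quad \eps:=\frac{c_\xi\lambda\eps_n}4,\quad
b_1:=\frac{\kappa^2n^{-1/5}}{N^2},\quad \Lambda:=\sqrt{nb_1},
\]
where the constant $\kappa\in(0,1)$ will be chosen below. Then $\Lambda\eps_n=\kappa/N$ and $\Lambda\ge\kappa n^{1/5}$. We show that, with probability at least $c/N$, every candidate misses $g_t(\xi)$ by more than $\eps$. This implies the theorem. A probability is called negligible if it decays faster than any power of $n$.

\medskip

\textbf{Step 1. Bandwidths above $b_*$.}
By Hoeffding's inequality, these candidates are all within $\eps$ of their means, except with negligible probability. By \eqref{eq:wide}, the probability that one of them is within $\eps$ of $g_t(\xi)$ is then at most $CN\eps_n=o(1/N)$.

\medskip

\textbf{Step 2. Bandwidths in $[b_1,b_*]$.}
Let $Y_i:=|\xi_i/\xi-1|$ and
\[
S(y):=\#\{i:Y_i\le y\}-n\Prob_t(Y_1\le y).
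\]
For $b_*$ small, the density of $Y_1$ is continuous and bounded above and below on $[0,b_*]$, uniformly in $t$. The measure $\nu(ds):=-K'(s)\,ds$ on $[0,1]$ has mass $K(0)$ and first moment $1/2$. With the notation of Lemma~\ref{lem:exp},
\[
T_{b,1}-\E_tT_{b,1}=\frac{c_\xi}{nb}\int_0^1S(bs)\,\nu(ds).
\]
The weight of $T_{b,v}-T_{b,1}$ is bounded by a constant, by Lemma~\ref{lem:exp}(iii). By Hoeffding's inequality, the same identity thus holds for all the candidates $T_{b,v}$ with $b\le b_*$, up to an error $n^{-1/2}\log n$ and except with negligible probability.

Put $C_1:=2K(0)\ge1$ and $\ell(y):=\Lambda\big(C_1\min(y/b_1,1)-1\big)$. For $b\ge b_1$, we have $\int\ell(bs)\,\nu(ds)\ge\Lambda(C_1/2-K(0))=0$. Consider the event
\[
\Omega:=\big\{S(y)\ge\ell(y)+\lambda ny(\eps_n-y^2)\ \text{ for all }0\le y\le b_*\big\}.
\]
On $\Omega$, outside the negligible event just described, \eqref{eq:posbias} shows that every candidate with $b_1\le b\le b_*$ satisfies
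\[
T_{b,v}-g_t(\xi)\ge c_0b^2+\tfrac12c_\xi\lambda(\eps_n-b^2)-n^{-1/2}\log n>\eps .
\]

\textbf{Step 3. Bandwidths below $b_1$.}
Let $\Fc$ be generated by $t$ and by the indices and values of the observations with $Y_i\le2b_1$. Define the $\Fc$-measurable event
\[
\Omega_1:=\big\{S(y)\ge\Lambda\big((C_1+1)y/b_1-1\big)\text{ for }0\le y\le2b_1\big\}\cap\big\{|S(2b_1)|\le\sqrt n\big\}.
\]
Since $b_1\to0$ and $\Lambda\ge\kappa n^{1/5}$, \eqref{eq:KMT} shows that $(S(b_1s)/\Lambda)_{0\le s\le2}$ is uniformly approximated by a Brownian motion. Its variance parameter is the density of $Y_1$ at $0$. By the support theorem for Brownian motion, $\Prob(\Omega_1)\ge p_0$ for large $n$, where $p_0>0$ does not depend on $\kappa$.

Candidates with $b\le b_1$ depend only on the observations with $Y_i\le2b_1$. By Lemma~\ref{lem:censor}, each of them is within $\eps$ of $g_t(\xi)$ with probability at most $C\eps\Lambda\le C\kappa/N$. Choose $\kappa$ with $C\kappa\le p_0/2$. We obtain an $\Fc$-measurable event $\Omega_2\subset\Omega_1$, of probability at least $p_0/2$, on which all these candidates miss by more than $\eps$.

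\medskip

\textbf{Step 4. The conditional probability of $\Omega$.}
Work on $\Omega_1$. As $\Lambda\eps_n\le1$, the inequality defining $\Omega$ holds for $y\le2b_1$. Moreover $S(2b_1)\ge(2C_1+1)\Lambda$. For $\Omega$ to occur it is therefore enough that
\begin{equation}\label{eq:outer}
S(y)-S(2b_1)\ge-\Lambda+n(y-2b_1)\eps_n-\lambda n(y-2b_1)^3\qquad(2b_1\le y\le b_*).
\end{equation}

Given $\Fc$, the $n'\sim n$ remaining observations are i.i.d. Put $u:=\Prob_t(Y_1\le y\mid Y_1>2b_1)\asymp y-2b_1$ and $\tau:=n'u$. Then
\[
S(y)-S(2b_1)=n'\big(F_{n'}(u)-u\big)-uS(2b_1),
\]
where $F_{n'}$ is a uniform empirical distribution function. By \eqref{eq:KMT}, there is a standard Brownian motion $Z$ such that, except with negligible probability,
\[
|S(y)-S(2b_1)-Z(\tau)|\le\log^2n+2u\sqrt n\log n\le\Lambda/2+\eps_n\tau
\]
for all these $y$. So \eqref{eq:outer} holds if $Z(\tau)\ge-\Lambda/2+C\eps_n\tau-c\tau^3/n^2$ for all $\tau\ge0$. After the rescaling $\tau=n^{4/5}s$, the probability of this event is
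\begin{equation}\label{eq:bm}
\Prob\big(Z(s)\ge-\theta+Cs-cs^3\text{ for all }s\ge0\big),\qquad\theta:=\frac\kappa{2N}.
\end{equation}

Let $\phi$ be the standard normal density. The Cameron--Martin formula and the reflection principle give
\[
\Prob\Big(\min_{s\le1}(Z(s)-Cs)\ge-\theta,\ Z(1)-C\in[1,2]\Big)
\ge e^{-2C-C^2/2}\int_1^2\big(\phi(x)-\phi(x+2\theta)\big)dx\ge c'\theta .
\]
Independently, $Z(s)-Z(1)\ge-1+C(s-1)-cs^3$ holds for all $s\ge1$ with a fixed positive probability, by the support theorem and because $Z(s)/s\to0$. Hence \eqref{eq:bm} is at least $c/N$, and $\Prob(\Omega\mid\Fc)\ge c/N$ on $\Omega_1$.

It follows that $\Prob(\Omega\cap\Omega_2)\ge c/N$. Removing the exceptional events of Steps 1 and 2, whose probability is $o(1/N)$, completes the proof. \qed

\section{Proof of Theorem~\ref{thm:plugin}}\label{app:plugin}

\textbf{Step 1. A curve of inflection points.}
Let $s_d\rho_a$ be the density of $\psi_a(\xi_1)$, and let $\eta(a,x):=\rho_a''(\psi_a(x))$. The function $G_v$ in the proof of Lemma~\ref{lem:exp}, taken at $\xi=x$, satisfies $\rho_a(\psi_a(x)+x\psi_a'(x)y)=x^mG_v(y)/\psi_a'(x)$. Hence, with $A:=a^D$ and $p$ as in \eqref{eq:p},
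\[
\eta(a,x)=\frac{x^{m-2}g(x)}{\psi_a'(x)^3}\;p\Big(x,\frac{x^D}{A+x^D}\Big).
\]
At $(\xi_+,1)$ we have $p=0$, $\partial_xp=\sqrt m$ and $\partial_vp<0$. The last factor above therefore vanishes at $(A,x)=(0,\xi_+)$, and both its partial derivatives are nonzero there.

By the implicit function theorem, $\eta$ has a zero with $a\in(0,\bar a)$ and $x$ interior to $I$, at which both partial derivatives are nonzero. Around it, choose a compact rectangle $\Ac_0\times I_0\subset(0,\bar a)\times I$, with nonempty interior, such that:
\begin{itemize}
\item $c\le|\partial_a\eta|,|\partial_x\eta|\le C$ on the rectangle;
\item for each $a\in\Ac_0$, $\eta(a,\cdot)$ has strictly opposite signs at the two ends of $I_0$.
\end{itemize}

\textbf{Step 2. Convergence of the pilots.}
For large $n$ the reflected terms vanish for $x\in I$. Taylor's formula gives
\[
\E\,\widehat\eta(a,x)=\int u^2K_2(u)\int_0^1(1-s)\,\rho_a''\big(\psi_a(x)-sh_1u\big)\,ds\,du,
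\]
which tends to $\eta$ in $C^1(\Ac_0\times I_0)$. The function $\widehat\eta$ and its first partial derivatives are averages of i.i.d.\ terms. These terms are $O(h_1^{-4})$, have variance $O(h_1^{-7})$, and are $O(h_1^{-5})$-Lipschitz in $(a,x)$. Since $nh_1^7$ grows like a positive power of $n$, Bernstein's inequality on a net of polynomial size shows that $\widehat\eta\to\eta$ in $C^1(\Ac_0\times I_0)$, in probability.

The same argument in the variables $(A,x)\in[0,\bar a^D]\times I$, with terms of size and variance $O(1/h_2)$, shows that $\widehat g_{n,h_2,a}(x)\to g(x)$ uniformly, in probability. With probability tending to one, $\widehat\eta$ thus has the two properties listed in Step 1, and \eqref{eq:hhat} gives
\begin{equation}\label{eq:hlarge}
\widehat h\ge c\,n^{-1/5}\Big(\min_j|\widehat\eta(a_j,x)|\Big)^{-2/5}\qquad(x\in I_0).
\end{equation}

\textbf{Step 3. The set where the estimate collapses.}
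Work on this event. If $N\ge N_0$, at least $cN$ grid points belong to $\Ac_0$. For each of them, $\widehat\eta(a_j,\cdot)$ has a zero $x_j\in I_0$. These zeros are $c/N$-separated, because
\[
c|a_j-a_l|\le|\widehat\eta(a_l,x_j)|\le C|x_j-x_l| .
\]
For a small constant $\kappa$, the sets $\{x\in I_0:|x-x_j|\le\kappa\min(n^{-1/2},1/N)\}$ are therefore disjoint. Their total length is at least $c\kappa\min(1,N/\sqrt n)$.

On each of them $|\widehat\eta(a_j,x)|\le C\kappa n^{-1/2}$, so \eqref{eq:hlarge} gives $\widehat h\ge c\kappa^{-2/5}$. By \eqref{eq:lie}, $\widehat g^{\,\mathrm{PI}}(x)\le C/\widehat h\le C\kappa^{2/5}$. For small $\kappa$ this is at most $\frac12\min_Ig$, and integration over these sets proves the theorem. \qed

\section{Technical results}\label{app:tech}

\subsection{Expansions for Liebscher's estimator}

For $v\in[0,1]$ and $z>0$, define the jointly smooth function
\[
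\Phi_v(z):=\int_1^zs^m(1-v+vs^D)^{1/D-1}ds .
\]
For $v=v(a)$, we have $\Phi_v(x/\xi)=(\psi_a(x)-\psi_a(\xi))/(\xi\psi_a'(\xi))$. Also $\psi_a(\xi)/h=-\Phi_v(0+)/b\ge1/(Db)$, so the reflected term in \eqref{eq:lie} vanishes for $b\le1/D$. In that range,
\[
T_{b,v}=\frac1n\sum_{i=1}^nk_{b,v}(\xi_i/\xi),\qquad k_{b,v}(z):=\frac{K(\Phi_v(z)/b)}{s_d\,\xi^Db}.
\]
We use this formula for $v\in\{0,1\}$ too. Note that $\Phi_1(z)=z-1$.

\begin{lemma}\label{lem:exp}
There is $b_*>0$ such that, uniformly in $g\in\Gc$, $v,v'\in[0,1]$ and $b\le b_*$:
\begin{enumerate}
\item[(i)] $\E_gT_{b,v}-g(\xi)=\frac12b^2\big(\int u^2K\big)\big(Q_g(v)+o(1)\big)$ as $b\to0$;
\item[(ii)] $0\le k_{b,v}\le C/b$, $k_{b,v}(z)=0$ for $|z-1|>2b$, and $\Var_gT_{b,v}\asymp1/(nb)$;
\item[(iii)] $|k_{b,v}-k_{b,v'}|\le C|v-v'|$ and $|\E_gT_{b,v}-\E_gT_{b,v'}|\le Cb^2|v-v'|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\zeta_v$ be the inverse of $\Phi_v$. The identity $1+v\Phi_v(z)=(1-v+vz^D)^{1/D}$ gives $\zeta_v'(y)=\big((1+vy)/\zeta_v(y)\big)^m$. In particular $\zeta_v(0)=\zeta_v'(0)=1$ and $\zeta_v''(0)=m(v-1)$. The density of $\Phi_v(\xi_1/\xi)$ is $s_d\xi^DG_v$, where
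\[
G_v(y):=(1+vy)^m\,g(\xi\zeta_v(y)).
\]
Hence $\E_gT_{b,v}=\int K(u)G_v(bu)\,du$. Now $G_v(0)=g(\xi)$ and
\[
G_v''(0)=\xi^2g''(\xi)+m(v-1)\xi g'(\xi)+2mv\,\xi g'(\xi)+m(m-1)v^2g(\xi)=Q_g(v).
\]
Since $\beta>2$, the functions $G_v''$ are equicontinuous near $0$. This proves (i).

The support statement in (ii) follows from the monotonicity of $\Phi_v$ and from $\Phi_v(1)=0$, $\Phi_v'(1)=1$. The weight has mean $O(1)$ and second moment $(s_d\xi^Db)^{-1}\int K^2(u)G_v(bu)\,du\asymp1/b$, which gives the variance.

For (iii), the same two values show that $\partial_v\Phi_v(z)=O((z-1)^2)$. As $K$ is Lipschitz, the first bound follows. Similarly $\partial_v\zeta_v(y)=O(y^2)$, so $\partial_vG_v(y)=mg(\xi)y+O(y^2)$. The linear term integrates to zero against $K$, which proves the second bound.
\end{proof}

\subsection{Two bounds along the segment $(g_t)$}

\begin{lemma}\label{lem:spread}
If $k\ge0$, $\alpha(k)\ge1/4$ and $\E_0k^2\le V$ with $V\ge1$, then $W(k)\ge c/V^2$.
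\end{lemma}

\begin{proof}
We have $\Prob_0(|\xi_1-\xi|\le y)\le Cy$ for all $y>0$. Take $y=c/V\le1$, with $c$ small. By the Cauchy--Schwarz inequality, the event $\{|\xi_1-\xi|\le y\}$ contributes at most $\sqrt{CyV}\le1/8$ to $\alpha(k)$. Outside it, $1-\varphi\ge w\ge y^2/2$. Thus $W(k)\ge y^2/16$.
\end{proof}

\begin{lemma}\label{lem:censor}
Let $E\subset\R^d$ be a Borel set, and let $\widehat t$ be a statistic that depends only on the indices and values of the observations in $E$. If $t$ is uniform on $[0,t_0]$, then for every $y>0$,
\[
\Prob(|\widehat t-t|\le y)\le Cy\sqrt{1+n\Prob_0(E)} .
\]
\end{lemma}

\begin{proof}
Replace each observation outside $E$ by a fixed symbol. The Fisher information of one censored observation is
\[
\E_0\Big[\frac{\varphi^2\one_E}{1+t\varphi}\Big]+\frac{(\E_0[\varphi\one_{E^c}])^2}{\Prob_t(E^c)}\le C\,\Prob_0(E),
\]
with $0/0=0$. Here we used $\E_0\varphi=0$, which gives $(\E_0[\varphi\one_{E^c}])^2\le C\Prob_0(E)\Prob_0(E^c)$.

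Let $L_t$ be the likelihood ratio of the censored sample with respect to $t=0$. By the Cauchy--Schwarz inequality, $\E_0|\partial_tL_t|\le\sqrt{Cn\Prob_0(E)}$. The claim follows from
\[
\int_0^{t_0}\Prob_t(|\widehat t-t|\le y)\,dt\le2y\,\E_0\sup_tL_t\le2y\Big(1+\int_0^{t_0}\E_0|\partial_tL_t|\,dt\Big).\qedhere
\]
\end{proof}

\subsection{Classical inequalities}

Let $U_1,U_2,\dots$ be i.i.d.\ real variables, and let $S_r:=U_1+\dots+U_r$. The constants in this subsection are absolute.

Esseen's concentration inequality \cite{Ess}, see also \cite[Chapter~2]{Pet}, states that for every $L>0$,
\begin{equation}\label{eq:esseen}
\sup_x\Prob(x\le S_r\le x+L)\le\frac{CL}{\sqrt{r\,\E\min((U_1-U_2)^2,L^2)}} .
\end{equation}

If $U_1$ is centered with variance $s^2>0$, the nonuniform Berry--Esseen inequality \cite[Chapter~5]{Pet} states that
\begin{equation}\label{eq:BE}
\Big|\Prob(S_r\le xs\sqrt r)-\int_{-\infty}^x\phi\Big|\le\frac{C}{(1+|x|)^3}\cdot\frac{\E|U_1|^3}{s^3\sqrt r}\qquad(x\in\R).
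\end{equation}
The last factor is the Lyapunov ratio.

Finally, by \cite{KMT}, the empirical distribution function $F_r$ of $r$ uniform variables can be coupled with a standard Brownian motion $Z$ so that, for every $x>0$,
\begin{equation}\label{eq:KMT}
\Prob\Big(\sup_{0\le u\le1}\big|r(F_r(u)-u)-Z(ru)+uZ(r)\big|>C\log r+x\Big)\le Ce^{-cx}.
\end{equation}

\end{document}
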